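# WHY REFLECTIONS FORCE PROJECTED HAMILTONIAN FLOW MATCHING TO ZERO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projecting a learned Hamiltonian field onto an energy shell makes a generative flow conserve energy. A recent theorem shows, however, that on phase-symmetric shells the best such field can be zero while the target density changes. Its proof averages the learned potential over a torus, works where every oscillator is excited, and extends to the remaining points by continuity. We prove the full theorem without these steps. Each point of the shell is fixed by a reflection that preserves the task and reverses the symplectic matrix $J$. The resulting sign change makes the cross term of the regression loss a divergence. The same calculation identifies all smooth teachers whose optimal fit is zero, and it applies to shells without independent phase symmetries.

## 1 INTRODUCTION

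Let $H$ be a prescribed energy and $P_H$ the orthogonal projection onto the tangent spaces of its level set. Flow Matching over the backbone class $v=P_HJ\nabla h$ fits a teacher velocity $u$ by least squares, weighted by a density $\rho$. Anonymous (2027, Theorem 1) constructs changing density paths whose unique optimal fit is $v=0$. The substance of that result is that $u$ is orthogonal to every backbone field. We prove this by moving $J$ from the unknown potential onto the teacher and examining the *rotated flux* $Y=J\rho u$.

**A minimal example.** The two-oscillator task of Anonymous (2027) has $z=q_1^2+p_1^2$ on the unit $S^3$, density $\rho_t=1+t(z-1/2)$, and flux $\rho_tu_t=\nabla_{S^3}z/8$. With $T_i=p_i\partial_{q_i}-q_i\partial_{p_i}$,

$$Y=\tfrac14\big((1-z)T_1-zT_2\big).$$

This field is tangent to the sphere and divergence-free. The cross term $\rho_tu_t\cdot v=-Y\cdot\nabla h$ therefore integrates to zero for every $h$.

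**Reflection at a point.** On a general shell we have no formula for $Y$, but its two properties follow from symmetry. Given a state $x$, reflect each oscillator plane in a line through that oscillator's state. This map fixes $x$, preserves the teacher, and reverses $J$. The normal component and the divergence of $Y$ at $x$ thus equal their own negatives.

**Relation to existing arguments.** The theorem, its gradient teacher, and the deduction of the teacher's invariance from uniqueness are due to Anonymous (2027). Appendix A.1 of that paper is the only earlier proof we know. Its Appendix B.3 uses reflections for another purpose, to compute the mean teacher of a geodesic bridge on $S^3$. Transport by Poisson equations is classical (Moser, 1965; Khesin and Lee, 2009). Our use of a symmetry that reverses $J$ adapts a known idea, a relative of Gelfand's trick: orbit-preserving antiholomorphic maps yield multiplicity-free representations (Faraut and Thomas, 1999) and define strongly visible actions (Kobayashi, 2007). Martino (2010, Lemma 2.1) proves a special case of our tangency statement, for the position vector on the boundary of a Reinhardt domain. We use no theorem from these works.

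**Consequences for the proof.** Table 1 lists the changes. The simplification concerns the separation itself. Existence of the teacher still uses textbook elliptic theory, because at $t=0$ that assertion is the solvability of a Poisson equation on the shell.

Table 1: **Steps in the two proofs.**

| Step | Anonymous (2027) | This paper |
|---|---|---|
| Learned potential | Average over $\mathbb T^n$; commute the average with $\nabla$, $J$, $P_H$ | Leave unchanged |
| Invariant functions | Express locally as smooth functions of the actions | No representation needed |
| Points with a vanishing action | Exclude, then recover by continuity | No separate argument |
| Cancellation | Split into radial and angular directions; average the integral | Sign change; divergence theorem |
| Distinct density response | Apply the cancellation to a second test function | Reuse the one orthogonality |
| Teacher | Weighted Poisson equation | Same |

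## 2 A REFLECTION PROOF OF THE DENSITY-PATH SEPARATION

### 2.1 THE SEPARATION ON PHASE-SYMMETRIC SHELLS

Write $x=(q,p)\in\mathbb R^{2n}$ with $n\ge2$, and set $J(q,p)=(p,-q)$ and $I_i=(q_i^2+p_i^2)/2$. The energy is $H=F(I_1,\dots,I_n)$. The shell $M=H^{-1}(E)$ is a compact connected regular level, and $F$ is smooth near $I(M)$. Its normalized area measure is $\mu$. A *backbone field* is $P_HJ\nabla h$, where $h$ is any smooth function on a neighbourhood of $M$. No condition is placed on the normal derivative of $h$.

For a positive density $\rho$, put $\langle v,w\rangle_\rho=\int_M\rho\,v\cdot w\,d\mu$. The *density response* of a tangent field is $D_\rho v=-\operatorname{div}_M(\rho v)$. By the divergence theorem,

$$\int_M\psi\,D_\rho v\,d\mu=\langle v,\nabla_M\psi\rangle_\rho. \tag{1}$$

A time-dependent field *generates* a path $P_t$ if its flow carries $P_0$ to $P_t$.

**Theorem 1** (Anonymous, 2027)**.** *Let $a$ be a smooth function of the actions whose restriction to $M$ is nonzero and has mean zero. For $0<|\epsilon|\,\|a\|_\infty<1$ and $t\in[0,1]$, set $\rho_t=1+t\epsilon a$ and $P_t=\rho_t\mu$.*

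1. *The path is generated by $u_t=\nabla_Mg_t$ for a smooth potential $g_t$. This potential is unique up to constants and invariant under independent phase rotations.*
2. *At each $t$, every backbone field $v$ has $D_{\rho_t}v\ne\partial_t\rho_t$.*
3. *At each $t$, every backbone field $v$ satisfies*
$$\|v-u_t\|_{\rho_t}^2=\|u_t\|_{\rho_t}^2+\|v\|_{\rho_t}^2. \tag{2}$$
4. *The only optimal backbone velocity is zero. Its loss divided by $\|u_t\|_{\rho_t}^2$ is one, and its flow leaves $\mu$ unchanged. The endpoint error is $\mathrm{TV}(\mu,P_1)=\frac{|\epsilon|}2\int_M|a|\,d\mu>0$.*

### 2.2 A SIGN CHANGE AT EVERY POINT

Let $G=O(2)^n$ act on the $n$ oscillator planes. Its elements preserve the actions, so they preserve $H$ and $a$ and restrict to isometries of $M$.

**Lemma 2** (Reflection orthogonality)**.** *Let $U$ be a smooth tangent field on $M$ with $U\circ S=SU$ for all $S\in G$. Then $\int_MU\cdot P_HJ\nabla h\,d\mu=0$ for every $h$.*

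*Proof.* Put $Y=JU$ and fix $x\in M$. Let $S\in G$ reflect each oscillator plane in a line containing the origin and that plane's component of $x$. A planar reflection reverses a quarter-turn, so

$$Sx=x,\qquad SJ=-JS. \tag{3}$$

Hence $Y\circ S=-SY$, whereas $\nabla H\circ S=S\nabla H$. The scalar $Y\cdot\nabla H$ thus changes sign under $S$ and vanishes at the fixed point $x$. Since $x$ was arbitrary, $Y$ is tangent to $M$.

Divergence commutes with isometries, so $\operatorname{div}_MY$ also changes sign under $S$, and it vanishes for the same reason. Using $P_HU=U$ and $J^\top=-J$,

$$U\cdot P_HJ\nabla h=-Y\cdot\nabla h=-\operatorname{div}_M(hY). \tag{4}$$

The right side integrates to zero. ∎

### 2.3 THE ZERO OPTIMUM FROM ONE ORTHOGONALITY

The teacher comes from two classical facts that the original proof also uses. Neither involves $J$, $h$, or any symmetry. Appendix A recalls their proofs.

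- **(C1)** A smooth tangent field $w_t$ generates $P_t$ if and only if $D_{\rho_t}w_t=\partial_t\rho_t$ for all $t$.
- **(C2)** For each $t$, the equation $D_{\rho_t}\nabla_Mg_t=\epsilon a$ has exactly one smooth mean-zero solution. This solution is jointly smooth in $(t,x)$.

*Proof of Theorem 1.* Since $\partial_t\rho_t=\epsilon a$, (C1) and (C2) give the potential and its uniqueness up to constants. Take it to have mean zero. For $S\in G$, the function $g_t\circ S$ is a mean-zero solution of the same equation, so $g_t\circ S=g_t$. This proves part 1.

Lemma 2 now applies to $U=\rho_tu_t$ and gives

$$\langle v,u_t\rangle_{\rho_t}=0\quad\text{for every backbone field }v. \tag{5}$$

Expanding the square proves part 3.

We have $u_t\neq0$, because its response is $\epsilon a\ne0$. If $v$ had the same response, (1) with $\psi=g_t$ would give $\langle v,u_t\rangle_{\rho_t}=\|u_t\|_{\rho_t}^2>0$, contradicting (5). This proves part 2.

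The choice $h=0$ gives $v=0$. By (2) and $\rho_t>0$, it is the unique minimizing velocity, with loss $\|u_t\|_{\rho_t}^2$. Its flow is the identity, and $\mathrm{TV}(\mu,P_1)=\frac12\int_M|\rho_1-1|\,d\mu=\frac{|\epsilon|}2\int_M|a|\,d\mu>0$. This proves part 4. ∎

## 3 WHICH TEACHERS HAVE A ZERO OPTIMUM?

The results in this section are by-products of the proof and are not needed for Theorem 1.

### 3.1 A CRITERION ON THE ROTATED FLUX

The two properties of $Y$ used in (4) are also necessary.

**Proposition 3** (Zero-optimum criterion)**.** *Let $M=H^{-1}(E)$ be a compact regular level of any smooth $H$. Let $\rho>0$ be a smooth density and $u$ a smooth tangent field. Zero minimizes $\|v-u\|_\rho^2$ over backbone fields if and only if $Y=J\rho u$ is tangent to $M$ and $\operatorname{div}_MY=0$.*

*Proof.* Backbone fields form a linear space, so zero is optimal exactly when $u$ is orthogonal to all of them. By the first equality in (4), this means $\int_MY\cdot\nabla h\,d\mu=0$ for every $h$. The divergence theorem gives sufficiency.

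For necessity, take $h=(H-E)f$. Then $\int_Mf\,Y\cdot\nabla H\,d\mu=0$ for every smooth $f$, so $Y$ is tangent. Integration by parts now gives $\int_Mh\operatorname{div}_MY\,d\mu=0$ for every $h$, so $\operatorname{div}_MY=0$. ∎

The criterion also gives the round-sphere separation of Anonymous (2027, Theorem 3) without computing the divergence of a backbone field (Appendix B.1).

### 3.2 SHELLS WITHOUT INDEPENDENT PHASE SYMMETRIES

**Proposition 4** (Separation under pointwise reflections)**.** *Drop the assumption that $H$ and $a$ depend only on the actions. Suppose instead that they are preserved by a group $G\subset O(2n)$ which contains, for every $x\in M$, an element satisfying (3). Then Theorem 1 holds with $G$-invariance of $g_t$ in place of phase invariance.*

*Proof.* These are the only properties of $G$ used in Section 2, and the actions were used only to verify them. ∎

Appendix B.2 checks this hypothesis for an oscillator energy with a squared angular-momentum term. Independent phase rotations do not preserve its shells.

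## 4 DISCUSSION AND CONCLUSION

Projected Hamiltonian regression selects zero exactly when the teacher's rotated flux is tangent and divergence-free. On a phase-symmetric shell, one reflection at each point verifies both conditions. The resulting orthogonality gives the loss identity and excludes the required density response. As in the original theorem, these statements concern a prescribed path and its population optimum. They do not restrict the endpoints reachable along other paths.

## APPENDIX GUIDE

Appendix A derives (C1) and (C2) from textbook results. Appendix B gives the two applications announced in Section 3.

## A THE CLASSICAL GRADIENT TEACHER

### A.1 Proof of the continuity criterion (C1)

This is the calculation of Moser (1965). By compactness, the flow $\varphi_t$ of $w_t$ exists on $[0,1]$. Its Jacobian $j_t>0$ relative to $\mu$ satisfies $\partial_tj_t=\big((\operatorname{div}_Mw_t)\circ\varphi_t\big)j_t$. Therefore

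$$\partial_t\big[(\rho_t\circ\varphi_t)\,j_t\big]=\big[(\partial_t\rho_t-D_{\rho_t}w_t)\circ\varphi_t\big]\,j_t.$$

The flow carries $\mu$ to $\rho_t\mu$ exactly when $(\rho_t\circ\varphi_t)j_t=1$. This holds at $t=0$, so it holds for all $t$ exactly when the right side vanishes. ∎

### A.2 Proof of weighted Poisson solvability (C2)

Let $W^k$ denote the mean-zero functions in the $L^2$ Sobolev space of order $k$ on $M$. We use three standard results on a compact connected manifold without boundary.

- **Poincaré inequality:** $\|g\|_{L^2}\le C\|\nabla_Mg\|_{L^2}$ for $g\in W^1$ (Hebey, 1999, Chapter 2).
- **Sobolev embedding:** $W^k$ embeds continuously in $C^m(M)$ when $k>m+\frac12\dim M$ (Hebey, 1999, Chapter 2).
- **Elliptic regularity:** if $\rho>0$ is smooth and $g\in W^1$ weakly solves $-\operatorname{div}_M(\rho\nabla_Mg)=f$ with $f\in W^k$, then $g\in W^{k+2}$ (Evans, 2010, §6.3.1, Theorem 2, applied in charts).

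We have $\rho_t>0$ for $t$ in an open interval containing $[0,1]$. For such $t$, put $L_t=D_{\rho_t}\nabla_M$. By Poincaré's inequality, $\langle\nabla_Mg,\nabla_M\psi\rangle_{\rho_t}$ is an equivalent inner product on $W^1$. For $f\in W^k$, Riesz representation gives a unique $g\in W^1$ with

$$\langle\nabla_Mg,\nabla_M\psi\rangle_{\rho_t}=\int_Mf\psi\,d\mu\qquad\text{for all }\psi\in W^1.$$

Both sides vanish for constant $\psi$, so $L_tg=f$ weakly. By regularity, $L_t:W^{k+2}\to W^k$ is a bounded bijection, and hence an isomorphism, for every $k\ge0$.

The map $t\mapsto L_t$ is affine, and inversion is smooth on Banach-space isomorphisms. Thus $t\mapsto g_t=L_t^{-1}(\epsilon a)$ is smooth into every $W^{k+2}$. Sobolev embedding gives joint smoothness. ∎

## B TWO FURTHER SETTINGS

### B.1 The round sphere under simultaneous phase rotation

Let $M$ be the sphere of radius $r$, with unit normal $\nu=x/r$. Let $\phi\in C^\infty(M)$ be invariant under $e^{sJ}$ for all $s$. Extend it to be constant on rays, so that $\nabla\phi=\nabla_M\phi$ on $M$, and put $Y=J\nabla\phi$.

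Invariance gives $x\cdot Y=-Jx\cdot\nabla\phi=0$, so $Y$ is tangent. Symmetry of the Hessian gives $\operatorname{div}Y=0$, and homogeneity gives $\partial_\nu Y=-Y/r$. Hence

$$\operatorname{div}_MY=\operatorname{div}Y-\nu\cdot\partial_\nu Y=0.$$

As in (4), it follows that $\int_M\nabla_M\phi\cdot v\,d\mu=0$ for every backbone field $v$.

The remaining steps follow Anonymous (2027). Let $a\ne0$ be smooth, mean-zero, and invariant under $e^{sJ}$. Choose $\epsilon\ne0$ with $1+\epsilon a>0$, and set $\rho_t=1+t\epsilon a$. The mean-zero solution of $-\Delta_Mb=a$ is invariant by uniqueness, and $u_t=\epsilon\nabla_Mb/\rho_t$ generates the path by (C1). Taking $\phi=b$ gives (5), and hence (2). Taking $\phi=a+t\epsilon a^2/2$ gives

$$\int_Ma\,D_{\rho_t}v\,d\mu=0\ne\epsilon\int_Ma^2\,d\mu,$$

so no backbone field has the required response.

### B.2 A shell with angular-momentum coupling

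For $n\ge3$ and $E>0$, put

$$\ell=\|q\|^2\|p\|^2-(q\cdot p)^2,\qquad H=\tfrac12\|x\|^2+\ell,\qquad a=\ell-\int_M\ell\,d\mu.$$

We have $H\ge\|x\|^2/2$, and $x\cdot\nabla H=\|x\|^2+4\ell>0$ for $x\ne0$. The shell is therefore a regular radial graph over the sphere, so it is compact and connected. On it, $\ell$ is zero where $p=0$ and positive where $q,p$ are independent. Thus $a\ne0$.

Let $G$ be generated by the rotations $e^{sJ}$ and the maps $(q,p)\mapsto(Rq,-Rp)$ with $R\in O(n)$. These preserve $\|x\|$ and $\ell$, and hence $H$ and $a$.

Fix $x\in M$. The quarter-turn $J$ reverses the sign of $q\cdot p$, so by continuity some $e^{sJ}x=(q',p')$ has $q'\cdot p'=0$. Choose $R\in O(n)$ with $Rq'=q'$ and $Rp'=-p'$. The map $S'(q,p)=(Rq,-Rp)$ fixes $(q',p')$ and anticommutes with $J$. Then $S=e^{-sJ}S'e^{sJ}$ satisfies (3), and Proposition 4 applies.

Finally, the state $q=\sqrt E(e_1+e_2)$, $p=0$ lies on $M$. A quarter-turn of the second oscillator alone raises its energy to $E+E^2$. This shell therefore lies outside the hypotheses of Theorem 1.
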